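# PAIRWISE PSEUDOCONVEXITY AND A FLOW DUAL IN MULTIPLE OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A dual of Mond–Weir type is defined by a flow condition on a graph, whose edges join functions with pseudoconvex or quasiconvex nonnegative combinations. For $C^2$ data satisfying Slater's condition, at any point where no gradient vanishes, this dual yields exactly the lower bounds that follow from the graph and the germ of the data at that point. The duals obtained by partitioning the constraints can miss such bounds.

## 1. Introduction

This paper concerns lower bounds for the problem

$$\text{(P)}\qquad \text{minimise } f(x)\ \text{ subject to } g(x)\le 0,$$

where $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable.

Extending Wolfe [16] and Mond and Weir [12], Weir and Mond [15] attached a dual to each partition of the constraints. They proved weak duality when certain weighted sums of the data are pseudoconvex or quasiconvex. Other authors have studied mixed duals [17], derived such duals from perturbations [1], compared their values [2], and used higher derivatives [11]. That work validates or compares particular duals. It does not say whether the same hypotheses support a better dual that has been overlooked. We therefore ask: *exactly which lower bounds follow from these hypotheses and the behaviour of $f$ and $g$ near one point?*

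We consider the pseudoconvexity hypotheses (a) and (b) of [15], imposed at all points and for all multipliers rather than only feasible ones. They then reduce to conditions on pairs of functions, and so are described by graphs. For an arbitrary graph we give a dual in which a flow replaces the partition, and prove weak, strong and converse duality theorems.

The main result, Theorem 5.3, answers the question for $C^2$ data satisfying Slater's condition, at any point $u$ where no gradient vanishes. If the flow dual does not yield a proposed bound at $u$, then the bound is false for another problem that satisfies the same pairwise hypotheses and coincides with (P) near $u$. In particular, higher derivatives at $u$ cannot improve on it. Theorem 5.4 adds affine equality constraints. For one objective, partitions always match the flow dual precisely when the graph is a disjoint union of cliques (Theorem 3.5).

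The reduction to pairs is an analogue of the aggregation theorem of Quah and Strulovici [13]. The use of several aggregated constraints is familiar from surrogate duality [6]. Proving exactness of a bound by interpolation is an idea used for convex functions in [14]. Our main task is an interpolation that preserves a germ and keeps a whole family of nonconvex weighted sums pseudoconvex.

## 2. Preliminaries

Vector inequalities, including strict ones, hold in every component. We write $e$ for a vector of ones, $e_a$ for a coordinate vector, $t^\pm=\max(\pm t,0)$, and $\Lambda=\{\lambda\in\mathbb R^k:\lambda\ge0,\ \lambda^te=1\}$. A feasible $x_0$ is a *weak minimum* if no feasible $x$ has $f(x)<f(x_0)$. Weak maxima are defined similarly.

A differentiable function $\varphi$ is

- *quasiconvex* if $\varphi(x)\le\varphi(u)$ implies $(x-u)^t\nabla\varphi(u)\le0$;
- *pseudoconvex* if $\varphi(x)<\varphi(u)$ implies $(x-u)^t\nabla\varphi(u)<0$;
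- *strictly pseudoconvex* if $\varphi(x)\le\varphi(u)$ and $x\ne u$ imply $(x-u)^t\nabla\varphi(u)<0$.

Quasiconvexity is equivalent to convexity of the sublevel sets, and follows from pseudoconvexity [10].

All duals below include the constraints

$$\nabla\lambda^tf(u)+\nabla y^tg(u)=0,\qquad y\ge0,\qquad \lambda\in\Lambda. \tag{1}$$

**Theorem 2.1** ([3], [15, Theorem 2.2]). *If the Kuhn–Tucker constraint qualification holds at a weak minimum $u$ of (P), then some $(y,\lambda)$ satisfies (1) and $y^tg(u)=0$.*

Put $F=(f,g)$ and $N=k+m$. Let $G$ be a graph whose vertices $1,\dots,N$ stand for the components of $F$. A *piece* is a nonzero vector $p\ge0$ in $\mathbb R^N$ whose support is one vertex or the two ends of an edge.

We call $F$ **$G$-pseudoconvex** if $p^tF$ is quasiconvex for every piece $p$, and pseudoconvex whenever the support of $p$ contains an objective.

Let $\Gamma(S)$ be the set of vertices adjacent to some member of $S$. Call $s\in\mathbb R^N$ *balanced* if

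$$\sum_{a\in S}s_a^-\le\sum_{b\in\Gamma(S)}s_b^+\qquad\text{for every set of vertices } S. \tag{2}$$

A vector supported on a clique is balanced exactly when its sum is nonnegative.

**Lemma 2.2.** *Let $w,\beta\in\mathbb R^N$ with $w\ge0$, and put $s_a=w_a\beta_a$. Then $s$ is balanced if and only if $w$ is a sum of pieces $p$ with $p^t\beta\ge0$.*

PROOF: For fixed $\beta$, the inequalities (2) are linear in $w$. They hold for each piece with $p^t\beta\ge0$, and hence for sums of such pieces.

Conversely, by the supply–demand theorem [5], (2) gives numbers $t_{ab}\ge0$ on the edges with $s_a<0<s_b$ such that $\sum_bt_{ab}=s_a^-$ and $\sum_at_{ab}\le s_b^+$. Each vector $t_{ab}(e_a/|\beta_a|+e_b/\beta_b)$ is orthogonal to $\beta$. Subtracting all of them from $w$ leaves a nonnegative vector supported where $\beta_a\ge0$, which splits into single-vertex pieces. ∎

**Lemma 2.3.** *Let $F$ be $G$-pseudoconvex and let $w\ge0$ be supported on a clique. Then $w^tF$ is quasiconvex. It is pseudoconvex if $w_i>0$ for some objective $i$.*

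PROOF: Put $\beta=F(u)-F(x)$. If $w^t\beta\ge0$, decompose $w$ by Lemma 2.2 and add the inequalities $(x-u)^t\nabla p^tF(u)\le0$. If $w^t\beta>0$ and $w_i>0$, decrease $\beta_i$ slightly before decomposing. Each piece with $p_i>0$ then has $p^tF(x)<p^tF(u)$, and contributes a strict inequality. ∎

For a partition $I_0,\dots,I_\nu$ of the constraints, with $I_0$ possibly empty, the dual of [15] is

$$\text{(DE)}\qquad \text{maximise } f(u)+\sum_{j\in I_0}y_jg_j(u)e\ \text{ subject to (1) and } \sum_{j\in I_\alpha}y_jg_j(u)\ge0\quad(\alpha\ge1).$$

It is the Wolfe dual when $I_0$ contains every constraint. Hypothesis (b) of [15, Theorem 3.6] makes $\lambda^tf+\sum_{I_0}y_jg_j$ pseudoconvex and the other block sums quasiconvex. Hypothesis (a) has each $f_i$ in place of $\lambda^tf$.

Let $G_b$ be the disjoint union of cliques on $I_1,\dots,I_\nu$ and on $I_0$ together with the objectives. Obtain $G_a$ by deleting the edges between objectives. Imposed for all $\lambda\in\Lambda$ and $y\ge0$, hypotheses (a) and (b) are equivalent to $G_a$- and $G_b$-pseudoconvexity respectively. One direction is Lemma 2.3. For the other, combinations within $I_0$ are pointwise limits of quasiconvex functions.

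**Remark 2.4.** Every graph is the largest graph allowed by some smooth $F$ of one variable. Take $F_a'(x)=(x-a)\exp B_a(x)$. For $a<b$, consider

$$\log\frac{x-a}{b-x}+B_a(x)-B_b(x),\qquad a<x<b.$$

If its derivative is positive throughout, all nonnegative combinations of $F_a,F_b$ are pseudoconvex. If its derivative is negative somewhere, some combination is not quasiconvex.

For each non-edge $a<b$, choose a smooth bump $\kappa\ge0$ supported in $(a,a+1)$, with all the supports disjoint. On its support put $B_c'=\kappa$ if $c<a$ or $c=b$, and $B_c'=-\kappa$ otherwise. Off the supports put $B_c'=0$. A tall bump spoils the pair $a,b$ and no other.

Below, primes on a function of $x$ denote derivatives along a line with unit direction $\xi$.

**Lemma 2.5.** *A $C^2$ function $T$ is pseudoconvex if on each compact segment it satisfies $T''\ge-C|T'|$ for some constant $C$.*

PROOF: It suffices to show that $T'(0)\ge0$ implies $T'(t_1)\ge0$ for $t_1>0$. Otherwise let $t_0$ be the last zero of $T'$ before $t_1$. On $[t_0,t_1]$ we have $T''\ge CT'$. Thus $\exp(-Ct)T'$ is nondecreasing there, contradicting $T'(t_1)<0$. ∎

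## 3. Duality

The *flow dual* of (P) is

$$\text{(DG)}\qquad \text{maximise } z\in\mathbb R^k\ \text{ subject to (1) and (2)},$$

where

$$s=\big(\lambda_1(f_1(u)-z_1),\dots,\lambda_k(f_k(u)-z_k),\ y_1g_1(u),\dots,y_mg_m(u)\big).$$

We call $z$ a *value of (DG) at $u$* if $(u,z,y,\lambda)$ is feasible for some $y,\lambda$.

Given $u$ and $c\in\mathbb R^N$, call a piece *covered* if $p^tF(u)\ge p^tc$. In connection with (DG) we take $c=(z,0)$. By Lemma 2.2, condition (2) says that $(\lambda,y)$ is a sum of covered pieces. One piece for each vertex and edge suffices. Testing whether $z$ is a value at $u$ is therefore a linear programme of polynomial size.

**Theorem 3.1** (Weak Duality). *Let $F$ be $G$-pseudoconvex. If $x$ is feasible for (P) and $(u,z,y,\lambda)$ is feasible for (DG), then $f(x)\not<z$.*

PROOF: Suppose $f(x)<z$, and write $(\lambda,y)$ as a sum of covered pieces. Each satisfies $p^tF(x)\le p^tc\le p^tF(u)$, and hence $(x-u)^t\nabla p^tF(u)\le0$. At least one piece contains an objective, and for it the first and last of these inequalities are strict. Summing contradicts (1). ∎

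**Theorem 3.2** (Strong Duality). *Let $F$ be $G$-pseudoconvex, and let the Kuhn–Tucker constraint qualification hold at a weak minimum $x_0$ of (P). Then (DG) has a weak maximum of the form $(x_0,f(x_0),y,\lambda)$.*

PROOF: The multipliers of Theorem 2.1 give $s=0$, so the point is feasible. Theorem 3.1 shows that it is a weak maximum. ∎

**Remark 3.3.** Several known duals are contained in (DG).

(a) Let $G$ contain $G_a$, and let $(u,y,\lambda)$ be feasible for (DE) with value $z$. Let $y^\alpha\in\mathbb R^N$ be the part of $(0,y)$ on $I_\alpha$. Then
$$(\lambda,y)=\sum_i\lambda_i(e_i+y^0)+\sum_{\alpha\ge1}y^\alpha.$$
Each summand is supported on a clique and has nonnegative product with $F(u)-c$. Hence $z$ is a value of (DG) at $u$.

(b) For the complete graph, (2) becomes $\lambda^tz\le\lambda^tf(u)+y^tg(u)$. This is the differentiable form of the scalarised Lagrangian dual [7].

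(c) Let $G=G_a$ with every constraint in $I_0$, and let $\lambda>0$. Then (2) holds exactly when $z\le f(u)+Yg(u)$ for some nonnegative matrix $Y$ with $Y^t\lambda=y$. To see this, group the pieces by the objective they contain, assigning those with none to the first group. The converse follows as in (a). Thus hypothesis (a) leads to matrix multipliers, as used in [4].

**Example 3.4.** On $\mathbb R^2$ take

$$f(x)=\exp\big(\tfrac12|x+2e|^2\big),\qquad g_j(x)=1-\exp x_j\quad(j=1,2).$$

The minimum is $\exp4$, attained at $0$. Let $G$ join $f$ to $g_1$ and to $g_2$. With $q=\xi^t(x+2e)$ we have

$$f''=(1+q^2)f\ge\xi_jf',\qquad g_j''=\xi_jg_j'.$$

Hence $F$ is $G$-pseudoconvex by Lemma 2.5.

At any strictly feasible $u$, condition (1) forces $y_j=f(u)(u_j+2)\exp(-u_j)>0$. The flow dual gives the bound $f(u)+y^tg(u)$, which tends to the minimum as $u\to0$.

Both terms $y_jg_j(u)$ are negative, so the Wolfe dual is the only partition dual feasible at $u$. But the Wolfe dual violates weak duality, since its value at $(1,-1)$ is

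$$\exp(5)\big(\exp(1)+3\exp(-1)-3\big)>2\exp4.$$

So no partition dual satisfying weak duality gives a bound at any strictly feasible point.

For $k=1$, call a partition *admissible* if $\{f\}\cup I_0,I_1,\dots,I_\nu$ are cliques of $G$. Say that it *reaches $z$ at $u$* if (DE) has a feasible point at $u$ with value at least $z$.

**Theorem 3.5.** *Let $k=1$.*

*(a) The graph $G$ is a disjoint union of cliques if and only if, for every $G$-pseudoconvex problem in any number of variables, each value of (DG) at each point is reached there by an admissible partition.*

*(b) Given $G$, rational affine data and rational $u,z$, it is NP-complete to decide whether an admissible partition reaches $z$ at $u$.*

PROOF: (a) If $G$ is a disjoint union of cliques, use them as blocks and apply (2) to each.

For the converse take $f(x)=\sum_jx_j$ and $g_j(x)=b_j-x_j$ on $\mathbb R^m$, with $u=0$. Then (1) forces $y=e$, so $s=(-z,b)$ can be prescribed freely. A partition reaches $z$ exactly when $s$ has nonnegative sum on each of its cliques. If $G$ is not a disjoint union of cliques, it has an induced path on three vertices. Put $s=(-1,2,-1)$ on that path and zero elsewhere. This vector is balanced. A partition reaching $z$ would have to put all three vertices in one clique, which is impossible.

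(b) Given the partition, the test is a linear programme, so the problem is in NP. Let $t_1,\dots,t_r$ be positive integers with sum $2B$. In the construction above, take a clique of $r$ vertices with entries $-t_j$. Join it completely to two nonadjacent vertices with entries $B$. An admissible partition reaches $z$ exactly when the $t_j$ split into two sets of equal sum. That problem is NP-complete [8]. ∎

## 4. Converse Duality

**Theorem 4.1** (Converse Duality). *Let $F$ be $G$-pseudoconvex and let $(u_0,z_0,y_0,\lambda_0)$ be a weak maximum of (DG). Suppose that $\max_i(f_i-z_{0i})$ attains its minimum over the feasible set of (P) at $x_0$. Suppose also that some $\xi$ has $\xi^t\nabla g_j(x_0)<0$ for all constraints active at $x_0$. Then $x_0$ is a weak minimum of (P) and $f(x_0)\le z_0$.*

*If $p^tF$ is strictly pseudoconvex for every piece containing an objective, then $u_0=x_0$.*

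PROOF: Let $t_0$ be the minimum. By weak duality, $t_0\ge0$. Apply the Fritz John conditions [10] to minimising $t$ subject to $f(x)\le z_0+te$ and $g(x)\le0$. The existence of $\xi$ lets us normalise the multipliers so that $\lambda\in\Lambda$. Then $(x_0,z_0+t_0e,y,\lambda)$ is feasible for (DG), with $s=0$. Maximality gives $t_0=0$. Thus $f(x_0)\le z_0$, and $x_0$ is a weak minimum by Theorem 3.1.

Write $(\lambda_0,y_0)$ as a sum of covered pieces. Each has $p^tF(x_0)\le p^tF(u_0)$. If $x_0\ne u_0$, strict pseudoconvexity contradicts (1) as in Theorem 3.1. ∎

**Remark 4.2.** The Wolfe dual lacks this property. Take $f(x)=(x^2,(x-2)^2)$ and $g(x)=1-x$. Its feasible points have $u\ge0$ and $\max(0,2u-4)\le y\le2u$, so its second objective $(u-2)^2+y(1-u)$ is at most $4$. Hence $u=0$, $y=0$, $\lambda=(1,0)$ is a weak maximum, although $u$ is infeasible for (P). The Lagrangian has Hessian $2$, so Theorem 4.3 of [15] can fail when $\lambda_0$ has a zero component.

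## 5. Completeness

Throughout this section, **$F$ is $C^2$ and $G$-pseudoconvex, and $\nabla F_a(u)\ne0$ for every $a$.** Let $L$ be the Jacobian of $F$ at $u$.

A *continuation* is a $C^2$, $G$-pseudoconvex map $\tilde F=(\tilde f,\tilde g)$ on $\mathbb R^n$ that equals $F$ on a neighbourhood of $u$. The neighbourhood may depend on $\tilde F$.

**Lemma 5.1.** *There are $C>0$ and a neighbourhood of $u$ on which $p^tF''\ge-C|p^tF'|$ for all pieces $p$ and all unit directions.*

PROOF: A quasiconvex $C^2$ function has nonnegative second derivative in any direction in which its first derivative vanishes. Split $\xi$ into components parallel and orthogonal to $\nabla F_a(x)$. This gives

$$F_a''\ge-3\,\frac{\|\nabla^2F_a(x)\|}{|\nabla F_a(x)|}\,|F_a'|,$$

and so provides a constant $C$ for single vertices near $u$.

Let $p$ be supported on an edge $ab$. If $F_a'F_b'\ge0$, add the two inequalities. Otherwise write $p=p^1+p^2$, where $p^1$ is a piece with $(p^1)^tF'=0$ and $p^2\ge0$ has at most one nonzero entry. Then $(p^1)^tF''\ge0$, and $(p^2)^tF''\ge-C|(p^2)^tF'|=-C|p^tF'|$. ∎

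**Theorem 5.2** (Interpolation). *Let $c\in\mathbb R^N$ and $x^*\in\mathbb R^n$. There is a continuation with $\tilde F(x^*)<c$ if and only if*

$$p^tL(x^*-u)<0\quad\text{for every covered piece } p. \tag{3}$$

*It can be chosen of class $C^r$ if $F$ is, for $2\le r\le\infty$. It can also be chosen with $\tilde F_a$ convex for all $a$ in a given set $A$, provided that*

$$F_a\text{ is convex and }\ F_a(u)+(L(x^*-u))_a<c_a\qquad(a\in A). \tag{4}$$

PROOF: *Necessity.* A covered piece has $p^tF(u)>p^t\tilde F(x^*)$. This persists for $x$ near $x^*$ and for $q$ near $p$ with the same support. Quasiconvexity gives $q^tL(x-u)\le0$ for all such $q,x$.

Suppose equality holds at $(p,x^*)$. Varying $x$ gives $p^tL=0$. Then $(q-p)^tL(x-u)$ is nonpositive and odd in $q-p$, so it vanishes for all such $q,x$. This forces $\nabla F_a(u)=0$ on the support of $p$, a contradiction.

*Sufficiency.* If $x^*=u$, then (3) says that no piece is covered. Hence $F(u)<c$, and we take $\tilde F=F$.

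Otherwise translate and dilate the variable, and subtract $F(u)$ from $F$ and $c$. We may thus assume that $u=0$, $F(0)=0$, and $x^*=v$ is a unit vector. Let $W$ be the compact set of pieces with $p^te=1$.

We shall pass from $Lx$ to a convex map $\Phi$ by the standard device of a cutoff varying slowly in $\log|x|$, and then restore $F$ near the origin.

*Step 1: the outer map.* By (3), (4) and compactness, there are $0<\eta<\delta$ such that $\Delta=c-\delta e$ satisfies $\Delta_a>(Lv)_a$ for $a\in A$, and

$$p\in W,\quad p^t\Delta\le0\quad\Longrightarrow\quad p^tLv\le-3\eta. \tag{5}$$

Put

$$\Phi(x)=(v^tx)\Delta+K(|x|-v^tx)e.$$

For $K>0$ its components are convex, and $\Phi(v)=\Delta$. For large $K$, every unit vector $\theta$ satisfies

$$p\in W,\quad p^t\Phi(\theta)<0\quad\Longrightarrow\quad p^tL\theta\le-2\eta, \tag{6}$$

$$\Phi_a(\theta)\ge(L\theta)_a\qquad(a\in A). \tag{7}$$

Indeed, $p^t\Phi(\theta)<0$ implies $K|\theta-v|^2<2\max_a|\Delta_a|$. For large $K$ this gives $v^t\theta>0$ and $|p^tL(\theta-v)|\le\eta$. It follows that $p^t\Delta<0$, and (5) yields (6). For (7), the function $(v^t\theta)\Delta_a-(L\theta)_a$ is positive near $v$, and the term in $K$ dominates elsewhere. Fix such a $K$.

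*Step 2: the transition.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\Theta(\tau,x)=(1-\chi(\tau))Lx+\chi(\tau)\Phi(x)+\eta\exp(\tau-1)|x|e.$$

For $p\in W$ write $H=p^t\Theta$, and denote derivatives in $\tau$ by dots. Put $\eta_0=\eta\exp(-1)$. For $0\le\tau\le1$ and $|\theta|=1$ we claim that

$$H(\tau,\theta)=0\quad\Longrightarrow\quad\dot H(\tau,\theta)\ge\eta_0. \tag{8}$$

Since

$$\dot H=\dot\chi\,\big(p^t\Phi(\theta)-p^tL\theta\big)+\eta\exp(\tau-1),$$

it is enough to exclude $p^t\Phi(\theta)<p^tL\theta$. In that case, if $p^t\Phi(\theta)\ge0$ then $H>0$. If $p^t\Phi(\theta)<0$, then both quantities are at most $-2\eta$ by (6), so $H\le-\eta$. This proves (8). For $p=e_a$ with $a\in A$, (7) gives $\dot H\ge\eta_0$ without any condition on $H$.

For $0<\varepsilon<1$ and $x\ne0$, set

$$\Psi(x)=\Theta(1+\varepsilon\log|x|,\,x),\qquad T=p^t\Psi.$$

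We show that for small $\varepsilon$ the following holds for all $p\in W$, all $x\ne0$ and all unit directions:

$$T''>0\quad\text{whenever } T'=0,\text{ or } p=e_a\text{ with } a\in A. \tag{9}$$

Write $r=|x|$ and $r_1=\exp(-1/\varepsilon)$. For $r\le r_1$ and for $r\ge1$, the function $T$ is a convex function plus $\eta r^{1+\varepsilon}$. Its Hessian is positive definite there.

For $r_1\le r\le1$, put $\theta=x/r$ and $\tau=1+\varepsilon\log r$. Write $\xi=\sigma\theta+\zeta$ with $\zeta\perp\theta$. For fixed $\tau$, the function $H$ is $\omega|x|$ plus a linear function, where $\omega\ge\eta_0$. Also

$$\tau'=\varepsilon\sigma/r,\qquad \tau''=\varepsilon(|\zeta|^2-\sigma^2)/r^2.$$

The chain rule, homogeneity and $\sigma^2+|\zeta|^2=1$ give

$$T'=\sigma H+\zeta^t\nabla H+\varepsilon\sigma\dot H, \tag{10}$$

$$rT''=\omega|\zeta|^2+\varepsilon\dot H+2\varepsilon\sigma\,\zeta^t\nabla\dot H+\varepsilon^2\sigma^2\ddot H, \tag{11}$$

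where the right sides are evaluated at $(\tau,\theta)$. The derivatives of $H$ occurring here are bounded independently of $p,\tau,\theta,\varepsilon$. Completing a square in (11), we obtain a constant $B$, independent of these variables, such that

$$rT''\ge\tfrac12\eta_0|\zeta|^2+\varepsilon\dot H-B\varepsilon^2.$$

If $T''\le0$, it follows that $\dot H\le B\varepsilon$ and $|\zeta|=O(\sqrt\varepsilon)$. For small $\varepsilon$, this is impossible when $p=e_a$ with $a\in A$. If instead $T'=0$, then (10) also gives $H=O(\sqrt\varepsilon)$. Were this to occur for arbitrarily small $\varepsilon$, a limit point $(p,\tau,\theta)$ would have $H=0$ and $\dot H\le0$, contrary to (8). Thus (9) holds for some $\varepsilon$, which we now fix.

*Step 3: restoring $F$ near the origin.* Put $\psi(r)=\eta r^{1+\varepsilon}$. For $0<3\rho<r_1$ define

$$\psi_\rho(r)=\int_0^r\chi(t/\rho-1)\,\psi'(t)\,dt,\qquad \gamma(x)=1-\chi(|x|/\rho-2).$$

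Then $\psi_\rho=0$ for $r\le\rho$, and $\psi_\rho=\psi-\kappa$ for $r\ge2\rho$, where $\kappa\ge0$ is a constant. With $R(x)=F(x)-Lx$, set

$$\tilde F(x)=\begin{cases}Lx+\gamma(x)R(x)+\psi_\rho(r)e,& r<r_1,\\ \Psi(x)-\kappa e,& r>3\rho.\end{cases}$$

The formulas agree on their overlap. The map $\tilde F$ is as smooth as $F$, equals $F$ for $r\le\rho$, and satisfies

$$\tilde F(v)=\Delta+(\eta-\kappa)e<c.$$

It remains to check that $\tilde T=p^t\tilde F$ is pseudoconvex for all $p\in W$ when $\rho$ is small.

Let $Q(x)=\psi_\rho(|x|)$. Since $\psi_\rho''\ge\varepsilon\psi_\rho'/r$, we have

$$Q''=\psi_\rho''\sigma^2+\frac{\psi_\rho'}r|\zeta|^2\ \ge\ \frac{\varepsilon\psi_\rho'}r\ \ge\ \frac\varepsilon r|Q'|. \tag{12}$$

Choose $\rho$ so that Lemma 5.1 applies on $r\le2\rho$ and $2\rho C\le\varepsilon$. On that ball $\tilde T=p^tF+Q$, and hence

$$\tilde T''\ge-C|p^tF'|+C|Q'|\ge-C|\tilde T'|.$$

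On $2\rho\le r\le3\rho$, the Hessians of the components of $\gamma R$ are bounded independently of small $\rho$. This is because $R$ and its first two derivatives are $O(r^2)$, $O(r)$ and $O(1)$. By (12), $Q''\ge\varepsilon\eta(3\rho)^{\varepsilon-1}$ there. So $\tilde T''>0$ on this annulus when $\rho$ is small.

Together with (9), this shows that $\tilde T'=0$ implies $\tilde T''>0$ throughout $r\ge2\rho$. On a compact part of this region, $|\tilde T'|$ is therefore bounded away from zero wherever $\tilde T''\le0$. Thus $\tilde T''\ge-C_1|\tilde T'|$ there for some $C_1$, and Lemma 2.5 shows that $\tilde T$ is pseudoconvex.

For $a\in A$, convexity of $F_a$, together with (12), the annulus estimate and (9), gives $\tilde F_a''\ge0$ everywhere. ∎

**Theorem 5.3** (Completeness). *Under the assumptions of this section, suppose that $g(\bar x)<0$ for some $\bar x$. For $z\in\mathbb R^k$, the following are equivalent:*

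*(a) $z$ is a value of (DG) at $u$;*

*(b) no continuation has a point $x$ with $\tilde g(x)\le0$ and $\tilde f(x)<z$.*

We prove this together with an extension. Add constraints $h(x)=0$, with $h$ affine, and let $A$ be a possibly empty clique of $G$ consisting of convex functions. Write the equalities as $h\le0$ and $-h\le0$. Form $G^*$ by adding vertices $\pm h_j$ and joining them to one another and to $A$. Then $(F,h,-h)$ is $G^*$-pseudoconvex. Denote its flow dual by $(\mathrm{DG}^*)$.

**Theorem 5.4.** *Under the assumptions of this section, suppose that $g(\bar x)<0$ and $h(\bar x)=0$ for some $\bar x$. Then $z$ is a value of $(\mathrm{DG}^*)$ at $u$ if and only if no continuation with $\tilde F_a$ convex for all $a\in A$ has a point $x$ with*

$$\tilde g(x)\le0,\qquad h(x)=0,\qquad \tilde f(x)<z.$$

PROOF OF THEOREMS 5.3 AND 5.4: The first theorem is the case in which $A$ is empty and there are no equalities.

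Dual feasibility at $u$ is unchanged by continuation. So if $z$ is a value at $u$, Theorem 3.1 excludes such a point $x$.

Conversely, suppose that no such continuation and point exist, and put $c=(z,0)$. By Theorem 5.2, no $x$ with $h(x)=0$ satisfies

$$p^tL(x-u)<0\quad(p\in W\text{ covered}),\qquad F_a(u)-c_a+(L(x-u))_a<0\quad(a\in A). \tag{13}$$

The covered members of $W$ form finitely many closed segments and points, so finitely many of these inequalities suffice.

By the generalised Gordan theorem [10], some combination of their left sides, with nonnegative coefficients not all zero, is nonnegative on $\{h=0\}$. Being affine, it is constant on that set. Hence there are a possibly empty sum $w$ of covered pieces, a vector $\hat w\ge0$ supported on $A$, and a vector $\mu$, such that $w+\hat w\ne0$ and

$$L^t(w+\hat w)+\nabla\mu^th=0,\qquad \hat w^t(F(u)-c)+\mu^th(u)\ge0. \tag{14}$$

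The vector $(\hat w,\mu^+,\mu^-)$ is supported on a clique of $G^*$. By (14) and Lemma 2.2, it too is a sum of covered pieces.

Write $w+\hat w=(\lambda,y)$, and suppose that $\lambda=0$. Then the combination uses only inequalities of (13) that involve no objective. All of these hold at $\bar x$. For those indexed by $A$, this follows from convexity. For the others, apply the necessity part of Theorem 5.2 to $F$, with $x^*=\bar x$ and with $c$ replaced by $(f(\bar x)+e,0)$. The combination is then negative at $\bar x$, a contradiction.

Thus $\lambda\ne0$. Dividing all multipliers by $\lambda^te$ gives a feasible point at $u$ with value $z$. ∎

**Remark 5.5.** Theorem 5.4 covers hypotheses (a) and (b) of [15] when the equalities are affine. If $h_j$ is nonconstant and $F_a+\mu h_j$ is quasiconvex for every real $\mu$, then $F_a$ is convex (compare [9]). Indeed, for a dense set of directions $\mu$ can cancel the first derivative, giving $F_a''\ge0$. So the functions sharing a block with such an equality may be joined into one clique $A$. We make no completeness claim for nonlinear equalities, or for hypotheses (c) and (d) of [15].

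**Remark 5.6.** Consider any dual whose feasibility and value at $u$ depend only on the germ of the data there, for example on derivatives of any order. Suppose it satisfies weak duality for all $G$-pseudoconvex problems of class $C^r$, for some $2\le r\le\infty$. Then, for $C^r$ data satisfying the assumptions of Theorem 5.3, all its values at $u$ are values of (DG).

The assumption on gradients cannot be omitted. Take $f(x)=-x$, $g(x)=x^3$, $u=0$ and the graph with no edges. By quasiconvexity, every continuation has $\tilde g>0$ for $x>0$ and $\tilde f\ge0$ for $x\le0$. So $0$ is a lower bound for all continuations, although (1) has no solution at $u$.
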